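\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\algname}{\textsc{LayeredAlarm}}

\title{Online Convex Optimization with Arbitrary Outlier Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the minimax regret of online convex optimization with outliers, up to a logarithmic factor, for \emph{every} family of possible outlier patterns. Regret is counted on the inlier rounds and must scale with the largest inlier gradient, however large or numerous the outliers are. We prove a lower bound in terms of a binary prediction game, and give an algorithm (\algname) that matches it up to the logarithm without knowing the size of any gradient. The logarithm is necessary up to a $\log\log T$ factor. It follows that sublinear regret is possible exactly when the number of patterns is subexponential, which answers a question of van Erven, Sachs, Koolen and Kot{\l}owski. We also show that not knowing the scale of the inliers can increase the regret polynomially.
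\end{abstract}

\section{Online Convex Optimization with Outliers}

Online convex optimization (OCO) \cite{zinkevich} is played over rounds $t\in[T]=\{1,\dots,T\}$. In each round a learner picks $w_t\in W$, is shown a convex loss $\ell_t$ with a subgradient $g_t$ at $w_t$, and pays $\ell_t(w_t)$. Here $W\subset\R^d$ is compact and convex, with diameter $D>0$ in some norm, and $\|g_t\|$ denotes the dual norm. The usual regret bounds grow with $\max_t\|g_t\|$, so one corrupted round can make them vacuous. Van Erven, Sachs, Koolen and Kot{\l}owski \cite{vanerven} therefore proposed to score the learner on the uncorrupted rounds alone. We use three definitions:
\begin{description}
\item[Inlier Family:] A collection $\cS$ of subsets of $[T]$, known to the learner, that lists the candidates for the set of uncorrupted rounds. There may be no outliers at all, so we always assume $[T]\in\cS$.
\item[Inlier Scale:] For $S\in\cS$, the number $G(S)=\max_{t\in S}\|g_t\|$, with $G(\emptyset)=0$.
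\item[Robust Regret:] For $S\in\cS$ and $u\in W$, the sum $R_S(u)=\sum_{t\in S}g_t\cdot(w_t-u)$.
\end{description}
The learner is never told which candidate is the true one, so it must do well on all of them. Our object of study is
\[
V(\cS)=\inf\bigl\{B\ge0:\text{ some learner always has }R_S(u)\le B\,D\,G(S)\text{ for all }S\in\cS,\ u\in W\bigr\},
\]
where the gradients are unrestricted. We compare it with the \emph{known-scale} value
\[
V_0(\cS)=\inf\bigl\{B\ge0:\text{ some learner has }R_S(u)\le B\,D\text{ for all }S\in\cS,\ u\in W\text{ whenever }\max_t\|g_t\|\le1\bigr\}.
\]

By convexity $\sum_{t\in S}(\ell_t(w_t)-\ell_t(u))\le R_S(u)$, with equality for linear losses, so nothing is lost by working with the vectors $g_t$. We may also take the learner to be deterministic. On a fixed sequence of linear losses, the expected regret of a randomized learner is the regret of the learner that plays $\E[w_t]$.

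Two features make the problem hard: the relevant rounds are unknown, and so is their scale. Each is well understood in isolation. When $\cS=\{[T]\}$, scale-free algorithms \cite{orabonapal} adapt to the largest gradient at the cost of a constant factor. When the scale is known, specialists and time-selection algorithms \cite{freund,blum} give $V_0=O(\sqrt{T\log(2|\cS|)})$ in the Euclidean norm. There are aggregation methods that learn the scale \cite{mhammedi,xie}, but their guarantees depend on gradients from outside $S$ as well.

For the two features together, van Erven et al.\ \cite{vanerven} proved that $V=\Theta(\sqrt T+k)$ in the Euclidean norm when $\cS$ consists of the sets that omit at most $k$ rounds. Later work on related models \cite{barik,zhang} also pays for the amount of corruption. A bound of this kind says nothing once a constant fraction of the rounds is corrupted, even if every outlier comes from the same broken sensor. This leads to the question: \emph{which outlier patterns can be tolerated, and what should replace $k$ in the regret?} Van Erven et al.\ asked which assumptions permit a linear number of outliers. They settled an i.i.d.\ case and left the adversarial case open. We answer the question for every inlier family.

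The usual way to handle an unknown scale is to keep a guess, raise it when a gradient exceeds it by a constant factor, and pay separately for the offending rounds \cite{cutkoskyboahen}. One outlier ruins such a guess for good. The filter of \cite{vanerven} avoids this by following the $(k+1)$-st largest gradient, which is a lower bound on every $G(S)$ at once. For a general family no single number can play this role. Different candidates may have very different scales, and the learner has to decide afresh on each round which scale to serve.

We isolate this decision as a game with binary moves, whose value we call the \emph{alarm number} $H(\cS)$. It depends only on $\cS$, and not on $W$ or the norm. Our main result is that
\begin{equation}\label{eq:main}
\max\Bigl(V_0,\ \frac H2\Bigr)\ \le\ V\ \le\ 4V_0+9H\log_2\frac{2T}{H}
\end{equation}
for every inlier family, domain and norm. The lower bound is proved in Section~\ref{sec:lower}. The upper bound is achieved by \algname\ (Section~\ref{sec:alg}), and its logarithm cannot be replaced by $o(\log T/\log\log T)$. In Section~\ref{sec:app} we use these results to identify the families that admit sublinear regret, and to find the minimax rate for data from faulty sources.

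\section{Lower Bound with Unknown $G(S)$}\label{sec:lower}

A learner that is busy serving a candidate with small gradients is exposed to a large gradient in the opposite direction. The following game records only this conflict.

\begin{definition}
In each round $t\in[T]$ of the \emph{alarm game}, a player either \emph{alarms} or \emph{passes}, and then sees a bit $y_t$. Round $t$ is a \emph{spike} if $y_t=1$, and a \emph{miss} if it is a spike on which the player passed. A set of rounds is \emph{clean} if it contains no spike. A \emph{strategy} $\cA$ maps each history $y_{1:t-1}=(y_1,\dots,y_{t-1})$ to a move. It has \emph{cost at most $H$} if for every $y\in\{0,1\}^T$:
\begin{enumerate}
\item there are at most $H$ misses, and
\item every clean $S\in\cS$ contains at most $H$ alarms.
\end{enumerate}
The \emph{alarm number} $H(\cS)$ is the least such integer $H$ over all strategies.
\end{definition}

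Since $[T]\in\cS$, we have $1\le H(\cS)\le T$. The game resembles mistake-bound learning \cite{littlestone} and apple tasting \cite{helmbold}. However, the bits need not agree with any member of $\cS$, and an alarm is charged only to those candidates that stay clean until the end.

\begin{theorem}\label{thm:lower}
For every inlier family, $V(\cS)\ge\max\bigl(V_0(\cS),\,H(\cS)/2\bigr)$.
\end{theorem}

\begin{proof}
The inequality $V\ge V_0$ is immediate from the definitions. For the other, we turn a learner with guarantee $R_S(u)\le BDG(S)$ into a strategy for the alarm game.

Choose $a,b\in W$ at distance $D$, and a vector $e$ with $\|e\|=1$ and $e\cdot(b-a)=D$. Put $z_t=e\cdot(w_t-a)/D$. Both $z_t$ and $1-z_t=e\cdot(b-w_t)/D$ are at most $1$, so $z_t\in[0,1]$. For gradients of the form $g_t=\gamma_te$ we have
\begin{equation}\label{eq:line}
R_S(a)=D\sum_{t\in S}\gamma_tz_t,\qquad R_S(b)=-D\sum_{t\in S}\gamma_t(1-z_t).
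\end{equation}
Fix $\Lambda\ge1$. Our strategy simulates the learner and alarms when $z_t\ge1/2$. It then sets $\gamma_t=-\Lambda$ if $y_t=1$, and $\gamma_t=1$ if $y_t=0$.

\medskip\noindent\textbf{Alarms in a clean set:}
If $S\in\cS$ is clean and nonempty, then $G(S)=1$. Every term of $R_S(a)$ is nonnegative, and every alarm contributes at least $D/2$. So $S$ contains at most $2B$ alarms.

\medskip\noindent\textbf{Misses:}
If there are $M\ge1$ misses, then $G([T])=\Lambda$, and
\[
BD\Lambda\ \ge\ R_{[T]}(b)\ \ge\ D\Bigl(\frac{\Lambda M}{2}-T\Bigr).
\]
So $M\le2B+2T/\Lambda$.

\medskip
Thus $H(\cS)\le2B+2T/\Lambda$, and we let $\Lambda\to\infty$.
\end{proof}

Taking $\Lambda=T$ shows that gradients of just two sizes, $1$ and $T$, already force $B\ge H/2-1$. The device of drawing a learner out with small gradients and then answering with a much larger one was used by Cutkosky and Boahen \cite{cutkoskyboahen} on unbounded domains, where a single such gradient is enough. A periodic sequence of the same kind is the counterexample to Adam in \cite{reddi}. On a bounded domain the attack must be repeated, and every repetition changes which candidates are clean. The alarm number measures how long the adversary can keep this up. We show next that, apart from a logarithm, the adversary has no better way to exploit the unknown scale.

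\section{\algname}\label{sec:alg}

Our algorithm is built from two subroutines. The first is a \emph{base learner} $\cB$ that guarantees $R_S(u)\le BD$ for all $S\in\cS$ and $u\in W$ when all gradients have norm at most $1$. The second is an alarm strategy $\cA$ of cost at most $H$, where $H\in[T]$.

Define the \emph{level} of round $t$ as $\lambda_t=\lceil\log_2\|g_t\|\rceil$, with $\lambda_t=-\infty$ if $g_t=0$. Before each round we make a forecast $\tau_t\in\Z\cup\{\pm\infty\}$ of the level. We keep a copy $\cB_j$ of the base learner for each $j\in\Z$, and use the forecast to \emph{route} the round:
\begin{quote}
Play the prediction of $\cB_{\tau_t}$, or any point of $W$ if $\tau_t$ is infinite. Then give $\cB_j$ the gradient $2^{-j}g_t$ if $\lambda_t\le\tau_t=j$, and the gradient $0$ otherwise.
\end{quote}
A copy receives only zeros until it is first selected, so it can be created at that time. If $\lambda_t=j>\tau_t$, we call round $t$ an \emph{underestimate at level $j$}.

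The forecasts come from \emph{guards}. A guard at level $j$ stores a binary history, makes the move that $\cA$ prescribes for this history, and then appends the bit $\one\{\lambda_t\ge j\}$. An alarm is a request for $\tau_t\ge j$, and a pass is a request for $\tau_t<j$. These requests can contradict one another, since a low guard may pass while a high guard alarms. There may be as many as $T$ relevant levels, so we cannot afford a cost of $H$ for each guard.

We resolve the contradictions with two rules. First, guards are arranged in \emph{layers}. Within a layer the lowest passing guard overrules all guards above it, while among the layers the highest forecast wins. A level receives a guard in one more layer after every $2H$ underestimates. Second, a new guard does not start from the true past of its own level. It \emph{inherits} the history of the next guard above it in its layer. The first rule will keep the number of layers small. The second will make all the guards of a layer that matter to a given candidate behave as a single run of $\cA$. Algorithm~\ref{alg:main} gives the details.

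\begin{algorithm}[ht]
\caption{\algname}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} base learner $\cB$, alarm strategy $\cA$ of cost at most $H$.
\STATE \textbf{Initialize:} layers $1,2,\dots$ are empty, and $m_j\gets0$ for all $j\in\Z$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Each guard alarms or passes by applying $\cA$ to its history.
\STATE For each layer $h$, let $\tau_t^h$ be the largest $j$ such that layer $h$ has a guard at level $j$ and all of its guards at levels $\le j$ alarm. If there is no such $j$, let $\tau_t^h=-\infty$.
\STATE $\tau_t\gets\max_h\tau_t^h$. Route the round using $\tau_t$, and observe $\lambda_t$.
\STATE Each guard appends $\one\{\lambda_t\ge j\}$ to its history, where $j$ is its level.
\IF{$\lambda_t>\tau_t$}
\STATE $m_{\lambda_t}\gets m_{\lambda_t}+1$.
\IF{$m_{\lambda_t}=2Hh$ for an integer $h$}
\STATE Add a guard at level $\lambda_t$ to layer $h$.
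\STATE Give it a copy of the history of the next guard above it in layer $h$, or $t$ zeros if there is none.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose the nonzero gradients occupy at most $K$ distinct levels, where $K\ge1$. Then for all $S\in\cS$ and $u\in W$, \algname\ achieves
\[
R_S(u)\ \le\ D\,G(S)\Bigl[\,4B+9H\log_2\min\Bigl(4K,\ \frac{2T}{H}\Bigr)\Bigr].
\]
\end{theorem}

Taking $H=H(\cS)$ and letting $B$ decrease to $V_0(\cS)$ gives the upper bound in \eqref{eq:main}. The algorithm is not told $K$ or any bound on the gradients. If the nonzero gradient norms happen to lie within a factor $\rho$ of each other, then $K\le\log_2\rho+2$, so the extra factor is only doubly logarithmic in $\rho$.

The proof uses the following bound for routing, which is valid for any forecasts (see Appendix~\ref{app:routing}).

\begin{lemma}\label{lem:routing}
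Let $S\in\cS$ have $G(S)>0$, and let $J=\max_{t\in S}\lambda_t$. Suppose that at most $F$ rounds of $S$ have $\tau_t>J$, and that there are at most $M$ underestimates at each level. Then for all $u\in W$,
\[
R_S(u)\le D\,G(S)\,(4B+F+4M).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $G(S)=0$ then $R_S(u)=0$, so assume $G(S)>0$ and let $J=\max_{t\in S}\lambda_t$. Let $n_h$ be the number of guards in layer $h$ after round $T$, and let $Q$ be the number of nonempty layers. At all times, level $j$ has guards in exactly the layers $1,\dots,\lfloor m_j/(2H)\rfloor$.

\medskip\noindent\textbf{Step 1: The layers halve in size.}
Let $h\ge1$, and suppose level $j$ eventually has a guard in layer $h+1$. Then it suffered at least $2H$ underestimates while it had a guard in layer $h$. In each of these rounds $\tau_t^h\le\tau_t<j$, so some guard of layer $h$ at a level $i\le j$ passed. Since $\lambda_t=j\ge i$, this guard appended a $1$. So round $t$ is a miss in its history.

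Underestimates at different levels occur in different rounds, so the histories in layer $h$ contain at least $2Hn_{h+1}$ misses in total. On the other hand, the final history of each guard is a sequence in $\{0,1\}^T$, on which $\cA$ has at most $H$ misses. Therefore $2Hn_{h+1}\le Hn_h$, that is, $n_{h+1}\le n_h/2$.

Each guard of layer $1$ accounts for its own level and for $2H$ rounds, so $n_1\le\min(K,T/(2H))$. If $Q\ge1$, then $1\le n_Q\le2^{1-Q}n_1$, which gives
\begin{equation}\label{eq:layers}
Q+1\le\log_2\min(4K,\ 2T/H).
\end{equation}
This also holds when $Q=0$, because $K\ge1$ and $H\le T$.

\medskip\noindent\textbf{Step 2: Underestimates.}
No level has a guard in layer $Q+1$. So each level has fewer than $2H(Q+1)$ underestimates.

\medskip\noindent\textbf{Step 3: Forecasts above $J$.}
Fix a layer $h$. Let $j_t$ be the lowest level strictly above $J$ that has a guard in layer $h$ at the start of round $t$, with $j_t=\infty$ if there is none. Define $y_t=\one\{\lambda_t\ge j_t\}$. We claim that whenever $j_t$ is finite, the guard at $j_t$ starts round $t$ with the history $y_{1:t-1}$.

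While $j_t=\infty$ all the bits $y_t$ are zero. The first guard placed above $J$ has no guard above it, so it receives the zero history, and the claim holds when $j_t$ first becomes finite. Now suppose it holds in round $t$. The guard at $j_t$ appends $y_t$. If $j_{t+1}=j_t$ we are done. Otherwise a new guard was placed at a level $j_{t+1}$ with $J<j_{t+1}<j_t$. The next guard above it is the one at $j_t$, so it inherits $y_{1:t}$. This proves the claim.

For $t\in S$ we have $\lambda_t\le J<j_t$. So $S$ is clean for the sequence $y$, and on this sequence $\cA$ alarms at most $H$ times in $S$. If $\tau_t^h>J$, then the guard at $j_t$ alarms in round $t$. By the claim, this happens in at most $H$ rounds of $S$. Summing over the layers, at most $HQ$ rounds of $S$ have $\tau_t>J$.

\medskip
We can now apply Lemma~\ref{lem:routing} with $F=HQ$ and $M=2H(Q+1)$. It gives $R_S(u)\le DG(S)[4B+9H(Q+1)]$, and \eqref{eq:layers} finishes the proof.
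\end{proof}

For some strategies the guards never disagree, and then the logarithm disappears. Call $\cA$ \emph{monotone} if changing zeros to ones in a history never turns an alarm into a pass.

\begin{corollary}\label{cor:monotone}
If some monotone strategy has cost at most $H$, then $V\le4V_0+5H$.
\end{corollary}

\begin{proof}
For every $j\in\Z$, run $\cA$ on the bits $\one\{\lambda_t\ge j\}$. Let $\tau_t$ be the supremum of those $j$ whose run alarms in round $t$. By monotonicity, run $j$ alarms if and only if $j\le\tau_t$. An underestimate at level $j$ is then a miss of run $j$. A round with $\tau_t>J$ is an alarm of run $J+1$, for which $S$ is clean. So Lemma~\ref{lem:routing} applies with $F=M=H$.
\end{proof}

For example, with at most $k$ outliers, the strategy that alarms once it has seen $k+1$ spikes is monotone and has cost at most $k+1$. In the Euclidean norm gradient descent gives $V_0\le\sqrt T+k$, and we recover the upper bound of \cite{vanerven}.

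In general, however, an adversary with many scales is stronger than an adversary with two. The next theorem is proved in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
In the Euclidean norm, there is an absolute constant $c>0$ such that for infinitely many $T$ some inlier family satisfies
\[
V\ \ge\ c\,\frac{\log T}{\log\log T}\,(V_0+H).
\]
\end{theorem}

\section{Applications}\label{sec:app}

In this section the norm is Euclidean, and all constants are independent of the dimension. We use the standard fact that over at most $L$ rounds with $\|g_t\|\le1$, projected gradient descent with step size $D/\sqrt L$ has regret at most $D\sqrt L$ \cite{zinkevich}.

\subsection{Families with Sublinear Regret}

Recall that $\cS$ \emph{shatters} $U\subseteq[T]$ if every subset of $U$ has the form $S\cap U$ with $S\in\cS$. The VC dimension of $\cS$ is the largest size of a shattered set. The following estimates are proved in Appendix~\ref{app:finite}.

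\begin{lemma}\label{lem:finite}
If $\cS$ has $N$ members and VC dimension $v$, then
\[
\frac v4\ \le\ V_0\ \le\ \sqrt T+3\sqrt{T\ln N}
\qquad\text{and}\qquad
H\ \le\ 1+3\sqrt{T\ln N}.
\]
\end{lemma}

\begin{theorem}\label{thm:criterion}
A sequence of inlier families $\cS_T$ has $V(\cS_T)=o(T)$ if and only if $\ln|\cS_T|=o(T)$. Moreover, for $T\ge2$ every inlier family satisfies $V=O\bigl(\sqrt{TV_0}\,\log^{3/2}T\bigr)$.
\end{theorem}

\begin{proof}
If $\ln N=o(T)$, then $V_0$ and $H$ are $o(T)$ by Lemma~\ref{lem:finite}. Since $x\log(2/x)\to0$ as $x\to0$, inequality \eqref{eq:main} gives $V=o(T)$.

Conversely, if $V=o(T)$ then $v\le4V_0\le4V=o(T)$. Sauer's lemma \cite{sauer} states that $N\le\sum_{i\le v}\binom Ti$. So either $N=1$, or $\ln N\le v\,(1+\ln(T/v))=o(T)$.

Sauer's lemma also gives $\ln N\le v\ln(T+1)\le4V_0\ln(T+1)$. Substitute the resulting bound on $H$ into \eqref{eq:main}. The last claim follows because $1/2\le V_0\le T$.
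\end{proof}

Thus the number of outliers is not what decides learnability. Almost all rounds may be corrupted, by gradients of any size, provided that the corrupted positions can be described in $o(T)$ bits.

\subsection{Faulty Sources}

Suppose the data come from $n$ sources, such as sensors or users. The rounds are divided among the sources in a known but arbitrary way, with $L=T/n$ rounds each. Any number of sources may be faulty, and up to $k\le T$ rounds from the sound sources may be corrupted as well. So $\cS$ consists of the unions of sources with at most $k$ rounds deleted.

\begin{theorem}\label{thm:sources}
For this family,
\[
V_0=\Theta\bigl(\sqrt{nT}+k\bigr)\qquad\text{and}\qquad V=\Theta\Bigl(\sqrt{nT}+\min\bigl(nk,\ \sqrt{kT}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
We estimate $V_0$ and $H$ separately.

\medskip\noindent\textbf{The known-scale value:}
Running gradient descent separately on each source gives $V_0\le n\sqrt L+k=\sqrt{nT}+k$. Any $k$ rounds are shattered, so $V_0\ge k/4$. Next, take independent uniform signs $\gamma_t$ in \eqref{eq:line}. If $I$ is the set of rounds of one source, then
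\[
\max\bigl(R_I(a),R_I(b)\bigr)=D\sum_{t\in I}\gamma_t\bigl(z_t-\tfrac12\bigr)+\frac D2\Bigl|\sum_{t\in I}\gamma_t\Bigr|.
\]
The first sum has mean zero, and $\E|\sum_{t\in I}\gamma_t|\ge\sqrt{L/2}$ by Khintchine's inequality. So for some signs these maxima add up to at least $Dn\sqrt{L/8}$ over the sources. Split the sources according to whether $a$ or $b$ attains the maximum. One of the two unions carries at least half of the total, so $V_0\ge\sqrt{nT/32}$.

\medskip\noindent\textbf{An alarm strategy:}
Fix an integer $r\ge1$, and alarm exactly when the current source has already produced $r$ spikes. This strategy is monotone and has at most $nr$ misses. The sources that make up a clean set contain at most $k$ spikes in total, so that set contains at most $\lfloor k/r\rfloor L$ alarms. Choosing $r=k+1$, or $r=\lceil\sqrt{kT}/n\rceil$ when $k\ge1$, gives cost at most $n+\min(nk,\sqrt{kT})$.

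\medskip\noindent\textbf{A lower bound on $H$:}
We show that $H\ge\min(nk,\sqrt{kT}/2)$. Assume $H\le nk$. Against an optimal strategy, put a spike on every pass and nowhere else. There are then at most $H$ spikes. Let $q=\min(n,\lfloor nk/H\rfloor)\ge1$. The $q$ sources with the fewest spikes contain at most $qH/n\le\min(k,H)$ of them. Deleting these spikes from the union of the $q$ sources leaves a clean member of $\cS$ with at least $qL-H$ rounds, all of which are alarms. Hence $qL\le2H$. If $q=n$, then $H\ge T/2\ge\sqrt{kT}/2$. Otherwise $q\ge nk/(2H)$, so $kT\le4H^2$.

\medskip
The bounds on $V$ now follow from Theorem~\ref{thm:lower} and Corollary~\ref{cor:monotone}, since $n\le\sqrt{nT}$ and $k\le\min(nk,\sqrt{kT})$.
\end{proof}

With a known scale, the costs of faulty sources and of isolated outliers simply add. With an unknown scale they interact, because the learner cannot tell the first spikes of a faulty source from isolated outliers. For $n=T^{1/5}$ and $k=T^{3/5}$, the regret rises from $V_0=\Theta(T^{3/5})$ to $V=\Theta(T^{4/5})$. In particular, the bound $\sqrt{TV_0}$ of Theorem~\ref{thm:criterion} is attained up to logarithms.

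\section{Conclusions}

For every inlier family, the minimax robust regret is determined up to a logarithmic factor by two quantities: the regret when the scale is known, and the alarm number. \algname\ combines solutions to these two problems into a learner that needs no bound on either the inliers or the outliers. As a result, the tolerable families are exactly those of subexponential size.

Two questions remain. We have located the worst-case ratio $V/(V_0+H)$ only between the orders $\log T/\log\log T$ and $\log T$. Also, although \algname\ keeps at most $2K$ guards, it is only as efficient as its subroutines, and the general-purpose ones in Appendix~\ref{app:finite} take time proportional to $|\cS|$. It would be useful to know which succinctly described families have efficient alarm strategies of nearly optimal cost.

\appendix

\section{Proof of Lemma~\ref{lem:routing}}\label{app:routing}

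Since $G(S)>2^{J-1}$, we have $\sum_{j\le J}2^j=2^{J+1}<4G(S)$. Any single round contributes at most $D\|g_t\|$ to $R_S(u)$. We split the rounds of $S$ into three classes.

\medskip\noindent\textbf{Case 1: $\tau_t>J$.}
There are at most $F$ such rounds, so they contribute at most $FDG(S)$.

\medskip\noindent\textbf{Case 2: $\tau_t<\lambda_t$.}
These rounds are underestimates at levels $j\le J$. As in the analysis of the filter in \cite{vanerven}, their costs form a geometric series. They contribute at most $\sum_{j\le J}MD2^j\le4MDG(S)$.

\medskip\noindent\textbf{Case 3: $\lambda_t\le\tau_t\le J$.}
If $\tau_t=-\infty$ then $g_t=0$, and the round contributes nothing. Let $w_t^j$ be the prediction of $\cB_j$ and let $g_t^j$ be the gradient it receives. By construction $\|g_t^j\|\le1$ in every round, including the rounds outside $S$. So the guarantee of the base learner applies to each copy, and this class contributes
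\[
\sum_{j\le J}2^j\sum_{t\in S}g_t^j\cdot(w_t^j-u)\ \le\ \sum_{j\le J}2^jBD\ \le\ 4BDG(S).
\]

Adding the three contributions proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

If $N=1$, gradient descent gives $V_0\le\sqrt T$, and passing until the first spike and alarming afterwards gives $H=1$. So assume $2\le N\le2^T$, and put $\eta=\sqrt{(\ln N)/T}\in(0,1)$.

\subsection{Lower bound on $V_0$}

Let $U$ be a shattered set of size $v$. In \eqref{eq:line}, set $\gamma_t=0$ outside $U$. For $t\in U$, set $\gamma_t=1$ if $z_t\ge1/2$ and $\gamma_t=-1$ otherwise. One of the two signs occurs at least $v/2$ times, and some $S\in\cS$ meets $U$ in exactly those rounds. Then $R_S(a)$ or $R_S(b)$ is at least $Dv/4$.

\subsection{Upper bound on $V_0$}

This is the specialists argument \cite{freund,blum} with the Prod update \cite{prod}. Each $S\in\cS$ runs gradient descent with step size $D/\sqrt T$ on its own rounds, producing points $w_t^S$. It also has a weight $p_S$, initially $1$. In round $t$ we play the $p$-weighted average of the points $w_t^S$ with $S\ni t$. For each such $S$ we then multiply $p_S$ by $1+\frac\eta2r_t^S$, where $r_t^S=g_t\cdot(w_t-w_t^S)/D\in[-1,1]$.

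Since $\sum_{S\ni t}p_Sr_t^S=0$, the total weight stays equal to $N$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
\frac\eta2\sum_{t\in S}r_t^S-\frac{\eta^2T}{4}\le\ln N,
\qquad\text{so}\qquad
\sum_{t\in S}r_t^S\le\frac52\sqrt{T\ln N}.
\]
Adding the regret of gradient descent gives $R_S(u)\le D(\sqrt T+3\sqrt{T\ln N})$.

\subsection{Upper bound on $H$}

Again give each $S$ a weight $p_S$, initially $1$, and let $\Phi=\sum_Sp_S$. In round $t$, alarm if and only if $\sum_{S\ni t}p_S\le\eta\Phi$. After an alarm, multiply $p_S$ by $1+\eta$ for every $S\ni t$. After a spike, set $p_S=0$ for every $S\ni t$.

An alarm multiplies $\Phi$ by at most $1+\eta^2$, a miss multiplies it by at most $1-\eta$, and the other rounds leave it unchanged. If a clean set contains $F$ alarms, its final weight is $(1+\eta)^F\le N\exp(\eta^2T)=N^2$. Since $\ln(1+\eta)\ge\eta\ln2$,
\[
F\le\frac{2\ln N}{\eta\ln2}\le3\sqrt{T\ln N}.
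\]
Now suppose there are $M\ge1$ misses. Just before the last one we have $\Phi>0$, since otherwise the strategy would alarm. Every nonzero weight is at least $1$, so $1\le N^2(1-\eta)^{M-1}$. Hence $M\le1+2(\ln N)/\eta=1+2\sqrt{T\ln N}$. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We arrange the candidates along a tree, in such a way that an attack on one subtree spoils all candidates in later subtrees. An adversary with two scales can therefore attack along only one path. An adversary with many scales can start afresh in each subtree, by moving to a scale at which its earlier attacks are negligible.

\subsection{The family}

Fix $n\ge2$, and take the complete tree in which every internal node has $m=n^2$ children and all leaves have depth $n$. It has $P$ nodes, where $m^n<P\le2m^n$. Identify the nodes with $1,\dots,P$ in post-order, so that the subtree of any node $v$ is an interval of integers ending at $v$. We count a node among its own ancestors. Set
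\[
k=32P^2,\qquad L=2nk,\qquad T=(P-1)L.
\]
Then $\log T=\Theta(n\log n)$, so $n=\Theta(\log T/\log\log T)$.

Each non-root node $u$ owns a \emph{block} $I_u$ of $L$ consecutive rounds. The \emph{phase} of an internal node $v$ consists of the blocks of its $m$ children, one after another. The phases occur in increasing order of $v$.

For a leaf $x$, let $E_x$ be the union of the phases of the internal nodes $v<x$. This is an initial segment of $[T]$. The \emph{path blocks} of $x$ are the $n$ blocks owned by its non-root ancestors. They all come after $E_x$. Let $S_x$ be the union of $E_x$ and the path blocks of $x$.

The family $\cS$ consists of $[T]$, together with every set obtained from some $S_x$ by deleting at most $k$ rounds from each path block of $x$.

\subsection{The known-scale value is at most $L$}

Apply Lemma~\ref{lem:finite} to the family consisting of $[T]$ and the sets $S_x$, which has at most $P$ members. When all gradients have norm at most $1$, deleting $nk=L/2$ rounds changes the regret by at most $DL/2$. Since $T\le PL$ and $L\ge64P^2$,
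\[
V_0\ \le\ 4\sqrt{T\ln P}+\frac L2\ \le\ 4P\sqrt L+\frac L2\ \le\ L.
\]

\subsection{The alarm number is at most $L$}

Pass up to and including the first spike. Suppose it occurs in the phase of $v$. The blocks owned by the non-root ancestors of $v$ are all still to come, and there are at most $n-1$ of them. In each of these blocks, pass until the block has had $k+1$ spikes, and alarm for the rest of it. Alarm in all other rounds after the first spike. The number of misses is at most $1+(n-1)(k+1)\le L$.

Let $S\in\cS$ be clean. If there is no spike then there are no alarms. Otherwise $S\ne[T]$, so $S$ comes from some $S_x$. Since $E_x\subseteq S$ is clean, we have $x<v$. Hence $E_x$ ends before the first spike and contains no alarm.

Suppose that a path block $I_u$ of $x$ contains an alarm, and let $p$ be the parent of $u$. The block lies in the phase of $p$, so $x<v\le p$. The subtree of $p$ is an interval containing $x$ and $p$, so it contains $v$. Thus $p$ is a common ancestor of $x$ and $v$.

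If $p$ were not their lowest common ancestor, then $u$ would be an ancestor of $v$. An alarm in $I_u$ would then require $k+1$ spikes in $I_u$. This is impossible, because $S$ is clean and omits at most $k$ rounds of $I_u$. So $p$ is the lowest common ancestor of $x$ and $v$, and this determines $u$. All alarms in $S$ therefore lie in one block, and $H\le L$.

\subsection{The robust value is at least $nL/4-1$}

Fix a learner, and use the notation of \eqref{eq:line}. Give node $v$ the scale $s_v=T^v$. As the game proceeds, the adversary assigns to each node $v$ a leaf $c(v)$ of its subtree, starting with $c(x)=x$ for the leaves.

In the phase of $v$, during the block of the child $u$, the adversary plays
\[
\gamma_t=\begin{cases}s_{c(u)}&\text{if }z_t\ge1/2,\\ -s_v&\text{if }z_t<1/2.\end{cases}
\]
Call the rounds of the second kind \emph{attacks}. If some child $u$ has at most $k$ attacks in its block, the adversary picks one such child, sets $c(v)=c(u)$, and goes on to the next phase. Otherwise it \emph{stops}, and plays $0$ in all remaining rounds. Note that $c(u)\le u<v$, so every gradient in the phase of $v$ has norm at most $s_v$.

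\medskip\noindent\textbf{Case 1: The adversary stops after the phase of $v$.}
This phase contains more than $mk$ attacks, and each adds at least $Ds_v/2$ to $R_{[T]}(b)$. Every other gradient in the game has norm at most $s_v/T$. So $G([T])=s_v$, and
\[
R_{[T]}(b)\ \ge\ Ds_v\Bigl(\frac{mk}{2}-1\Bigr)\ =\ D\,G([T])\Bigl(\frac{nL}{4}-1\Bigr).
\]

\medskip\noindent\textbf{Case 2: The adversary never stops.}
Let $x$ be the leaf assigned to the root. Every non-root ancestor $u$ of $x$ was picked by the adversary. So $c(u)=x$, and $I_u$ contains at most $k$ attacks. Delete these attacks from $S_x$ to obtain $S\in\cS$. At least $n(L-k)$ rounds of the path blocks remain, and each has $\gamma_t=s_x$ and $z_t\ge1/2$. The gradients in $E_x$ have norm at most $s_x/T$. So $G(S)=s_x$, and
\[
R_S(a)\ \ge\ Ds_x\Bigl(\frac{n(L-k)}{2}-1\Bigr)\ \ge\ D\,G(S)\Bigl(\frac{nL}{4}-1\Bigr).
\]

\medskip
Since the learner was arbitrary, we conclude that
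\[
V\ \ge\ \frac{nL}{4}-1\ \ge\ \frac{nL}{8}\ \ge\ \frac{n}{16}\,(V_0+H).
\]
As $n=\Theta(\log T/\log\log T)$, the theorem follows. \qed

\end{document}
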